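\documentclass[review]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\cG}{\mathcal G}
\newcommand{\cB}{\mathcal B}
\newcommand{\cI}{\mathcal I}
\newcommand{\oR}{\overline R}
\newcommand{\eps}{\varepsilon}
\newcommand{\vt}{\vartheta}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sign}{sign}

\begin{document}
\begin{frontmatter}
\title{Contour-Regularized Global Minimum Variance Portfolio for Spiked Model: Minimax Risk and Regret of Order $r/n$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The risk of the spectrally-corrected and regularized global minimum variance portfolio (SCRGMVP) of Li and Huang is known when the spikes are fixed in number, distinct, bounded and supercritical. This paper determines the smallest risk attainable by any portfolio, without these restrictions. We construct a contour-regularized portfolio (CRGMVP) that needs only an upper bound $r$ on the number of spikes. For $n$ Gaussian observations and $n^\delta\le r\le n/\log^7n$, its expected risk is given by an explicit integral up to a relative error $O(r\log^6n/n)$. No measurable rule does better by more than this error in the worst case over the spike directions, even if it knows the spikes and their overlaps with the equally weighted portfolio. We also show that a regret of order $r/n$ is unavoidable. Under the assumptions of Li and Huang, the new risk is strictly below that of optimally tuned SCRGMVP, unless the vector of ones is a population eigenvector.
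\end{abstract}
\end{frontmatter}

\section{Introduction}

An investor who spreads capital over many risky assets has to choose the weights from a return history that is rarely much longer than the list of assets. In the mean-variance theory of Markowitz \cite{Mar}, the global minimum variance portfolio (GMVP) is the efficient portfolio that needs no forecast of expected returns. It therefore isolates the loss caused by estimating the covariance matrix.

We first recall the problem. Let $y_1,\dots,y_n$ be independent $N(\mu,\Sigma)$ vectors of returns on $M$ assets. A portfolio is a vector $w$ with $w^T\one=1$, and its normalized risk is $R(w)=Mw^T\Sigma w$. With $e=\one/\sqrt M$, the minimizer and the minimum are
\begin{equation}
w_{GMVP}=\frac{\Sigma^{-1}\one}{\one^T\Sigma^{-1}\one},\qquad \tau^2=\frac1{e^T\Sigma^{-1}e}.
\end{equation}
The classical estimator replaces $\Sigma$ by
\begin{equation}
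S=\frac1{n-1}\sum_{i=1}^n(y_i-\bar y)(y_i-\bar y)^T .
\end{equation}
Its risk is about $\tau^2/(1-M/n)$, and it is undefined when $M\ge n$. One family of remedies shrinks the weights \cite{BPS}. A second family regularizes $S$ or corrects its eigenvalues \cite{RMP,LW,DGJ}.

The second approach is especially explicit in the spiked model \cite{Joh}, where $\Sigma$ is a low-rank perturbation of a multiple of the identity. Li and Huang \cite{LH} reweight the outlying sample eigenvectors with two regularization parameters. Their main theorem is an almost sure deterministic equivalent for the risk of the resulting portfolio, SCRGMVP, and they choose the parameters by minimizing it. It assumes $M<n$ and a fixed number of distinct, bounded spikes, all beyond the phase transition. Yang, Couillet and McKay \cite{YCM,YMC} had optimized a separate weight for each outlier above the bulk. For diverging spikes and fixed $n$, the eigenvectors themselves are corrected in \cite{GPS,GS}.

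The GMVP can be written as a linear regression \cite{KM}, so recent work on regression also bears on it. For isotropic designs, ridge regression is asymptotically minimax over spheres \cite{Dic}. For a fixed number of spikes, Lecoiu, Mukherjee and Sur \cite{LMS} find the asymptotically best spectral filter; limiting risks of filters under general covariances are given in \cite{SKD}. The closest result on rates is that of Lu, Goodhill and Hu \cite{LGH}, who allow non-Gaussian data and any covariance of bounded norm. Under a non-collinearity condition, their estimator is within $O(1/n)$ of the best element of a Krylov space of fixed dimension. It approaches the best filter at a polynomial rate when that filter is analytic near the spectrum. In \cite{LMS,SKD,LGH} the competitors are spectral filters.

In this paper the competitors are all measurable portfolios, including those that know every parameter appearing in the risk formula of \cite{LH}. We compute their minimax risk to accuracy $r/n$, attain it from the data to the same accuracy, and prove that the regret $r/n$ cannot be reduced, all up to logarithms when $r$ is at least a small power of $n$. The bounds are uniform. The number of spikes may be almost proportional to $n$, the spikes may be repeated, subcritical, critical or arbitrarily large, and $M$ may exceed $n$.

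Several ingredients come from earlier work. Ridge portfolios are averaged in \cite{KMPT}, and ridge estimators with complex parameters are aggregated along a contour in \cite{Lu}. Fitting a measure to an empirical Stieltjes transform is due to El Karoui \cite{EK}, and the median estimate of the noise level is that of \cite{GD}. Our main step is an approximation of a posterior mean that stays accurate up to the spectral edges. It starts from integration by parts on the orthogonal group, as in the Schwinger--Dyson equations of \cite{CGM}.

Section \ref{sec:2} constructs the portfolio. Section \ref{sec:3} states its risk and its optimality, Section \ref{sec:4} evaluates the formulas for one spike, and Section \ref{sec:5} concludes. The proofs are in the appendices.

\section{CRGMVP under Spiked Model}\label{sec:2}

We consider
\begin{equation}\label{eq:model}
\Sigma=\sigma^2\Big(I_M+\sum_{j=1}^r\lambda_jv_jv_j^T\Big),
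\end{equation}
with orthonormal $v_j$. Some $\lambda_j$ may vanish, so $r$ is only an upper bound on the number of spikes. Put $b_j=(e^Tv_j)^2$, $\lambda_0=0$, $b_0=1-\sum_{j\ge1}b_j$, and
\[
N=n-1,\quad p=M-1,\quad J=p/N,\quad L=\log N,\quad \theta=L^{-2},\quad \kappa_0=(rL^4/N)^{1/3}.
\]
Let $\varrho$ be the Marchenko--Pastur law with mass $(1-J)_+$ at zero and density $(2\pi x)^{-1}(4J-(x-1-J)^2)_+^{1/2}$. For $0<\re\zeta<\pi$ set
\[
t(\zeta)=1+J+2\sqrt J\cos\zeta,\qquad \omega(\zeta)=1+\sqrt J\exp(i\zeta),\qquad m=-1/\omega .
\]
The map $\zeta\mapsto t$ is injective, so $\omega$ and $m$ are functions of $t$. For $\im t>0$ we have $m=\int(x-t)^{-1}d\varrho(x)$. Let $\Gamma$ be the arc
\[
t(\vt-i\theta\kappa),\qquad \kappa=\sin\vt,\qquad \kappa_0\le\vt\le\pi-\kappa_0,
\]
oriented from left to right. It runs just above the bulk and stops short of both edges. For a finite nonzero measure $\nu$ on $[0,\infty)$ define
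\begin{equation}\label{eq:K}
s_\nu(\omega)=\int\frac{d\nu(\ell)}{\ell-\omega},\qquad
K_\nu(t)=\int\frac{t\,d\nu(\ell)}{\ell(\ell-1+J)-(\ell-1)t}.
\end{equation}
The portfolio is built in three steps.

\emph{Step 1.} Let $\hat\sigma^2$ be the $\lceil\min(p,N)/2\rceil$-th largest eigenvalue of $S$, divided by the median of the continuous part of $\varrho$. With $\tilde S=S/\hat\sigma^2$, put
\[
u(t)=\frac{(\tilde S-t)^{-1}e}{e^T(\tilde S-t)^{-1}e},\qquad
\hat s(t)=-1-\frac1{t\,e^T(\tilde S-t)^{-1}e}.
\]
Thus $u(t)/\sqrt M$ is a ridge portfolio with a complex regularization parameter.

\emph{Step 2.} Choose $\hat\nu$, as a measurable function of $\hat s$, to minimize within $1/N$ the convex criterion
\begin{equation}\label{eq:crit}
\nu\longmapsto\max_{t\in\Gamma}\ \kappa^{3/2}\,\frac{|s_\nu(\omega)-\hat s(t)|}{\im\hat s(t)} .
\end{equation}

\emph{Step 3.} Average the ridge portfolios:
\begin{equation}\label{eq:rule}
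\tilde u=(1-J)_+^2\,\tilde S^{-1}e+\frac1\pi\im\int_\Gamma\frac{m(t)}{K_{\hat\nu}(t)}\,u(t)\,dt,\qquad
\hat u=\frac{\tilde u}{e^T\tilde u},\qquad \hat w=\frac{\hat u}{\sqrt M}.
\end{equation}
Terms with the factor $(1-J)_+$ are omitted when $J>1$. As a safeguard, if
\[
N\,e^T\tilde u<(1-J)_+^2\,e^T\tilde S^{-1}e+\int_\Gamma|m/K_{\hat\nu}|\,|dt|,
\]
we take instead $\hat u=\re u(t(\pi/2-i\theta))$. We call $\hat w$ the CRGMVP.

SCRGMVP gives the same weight to all sample eigenvectors in the bulk. When $e$ overlaps the spikes, however, the coordinates of $e$ along these eigenvectors carry information on the spike directions. The function $K_{\hat\nu}$ weights them accordingly. No individual spike has to be detected or estimated.

\section{Deterministic Equivalent of the Portfolio Risk and Optimality}\label{sec:3}

Fix $\delta\in(0,1/2)$. Constants $c,C>0$ depend only on $\delta$, and $N$ is large in terms of $\delta$.

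\begin{assumption}\label{as:1}
$\delta\le J\le1/\delta$ and $|J-1|\ge\delta$.
\end{assumption}

\begin{assumption}\label{as:2}
$N^\delta\le r\le N/L^7$.
\end{assumption}
The lower bound does not restrict the model, since zero spikes can be added.

\begin{assumption}\label{as:3}
$\lambda_j\ge-1+\delta$ for all $j$.
\end{assumption}
Nothing is assumed about $\mu$, $\|\Sigma\|$, the gaps between spikes, or their position relative to $\pm\sqrt J$. The setting of \cite{LH} is covered by taking $\delta$ small and $r=\lceil N^\delta\rceil$.

Define
\begin{equation}\label{eq:Psi}
\Psi(c,\vt)=\frac{2J\sin^2\vt}{\pi}\sum_{j=0}^r\frac{b_j\,\{1-c(1+\lambda_j)\}^2}{(1+\lambda_j)(\lambda_j^2+J-2\lambda_j\sqrt J\cos\vt)},
\end{equation}
and define $\oR$ by
\begin{equation}\label{eq:Rbar}
\frac{\sigma^2}{\oR}=\sum_{j=0}^r\frac{b_j}{1+\lambda_j}-\int_0^\pi\min_{c\in\mathbb R}\Psi(c,\vt)\,d\vt .
\end{equation}

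\begin{theorem}\label{th:1}
Under Assumptions \ref{as:1} to \ref{as:3},
\[
\Big|\frac{\E R(\hat w)}{\oR}-1\Big|\le C\,\frac{rL^6}{N}.
\]
Moreover, for every $k$ and $N\ge N_0(\delta,k)$, with probability at least $1-N^{-k}$,
\[
\Big|\frac{R(\hat w)}{\oR}-1\Big|\le CL^3\sqrt{\frac rN}.
\]
In particular $R(\hat w)/\oR\to1$ almost surely.
\end{theorem}

To judge this risk, let
\begin{equation}
V(\Sigma)=\inf_w\ \sup_{\mu,\,O}\ \E_{\mu,\,O\Sigma O^T}\big[Mw^TO\Sigma O^Tw\big].
\end{equation}
The infimum is over all measurable portfolios $w(y_1,\dots,y_n)$. The supremum is over $\mu\in\mathbb R^M$ and orthogonal $O$ with $O\one=\one$. This is the minimax risk of an investor who is told $\sigma^2$ and all $\lambda_j$ and $b_j$. The expected risk of SCRGMVP, of any spectral filter of $S$, and of $\hat w$ does not depend on $(\mu,O)$, and so is at least $V(\Sigma)$.

\begin{theorem}\label{th:2}
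Under Assumptions \ref{as:1} to \ref{as:3}, $V(\Sigma)\ge(1-CrL^4/N)\,\oR$. Consequently
\[
V(\Sigma)\le\E R(\hat w)\le\Big(1+C\,\frac{rL^6}N\Big)V(\Sigma).
\]
\end{theorem}

The order $r/N$ of this regret cannot be improved.

\begin{theorem}\label{th:3}
Let Assumption \ref{as:1} hold and $1\le r\le\min(p,N)$. For every measurable portfolio $w$ there is a $\Sigma$ of the form \eqref{eq:model}, with $\sigma=1$ and all $\lambda_j\ge0$, such that for $\mu=0$
\[
\E R(w)\ge(1+c\,r/N)\,V(\Sigma).
\]
\end{theorem}

Hence, for all $1\le r\le N/L^7$, the minimax relative regret over models with at most $r$ spikes satisfying Assumption \ref{as:3} lies between $cr/N$ and $C\max(r,N^\delta)L^6/N$. Since $\delta$ may be decreased, it is $r\,n^{-1+o(1)}$. If $r$ is proportional to $n$, no rule has vanishing worst-case regret.

Finally we compare with \cite{LH}. Suppose that $J<1$ and that the nonzero spikes are fixed, distinct and satisfy $|\lambda_j|>\sqrt J$. Let $\hat v_j$ be the corresponding sample eigenvectors. The deterministic equivalent in \cite{LH} for the portfolio proportional to $(I-\sum_j\gamma_j\hat v_j\hat v_j^T)\one$ is $\sigma^2\overline Y/\overline X^2$, where $a_j=(\lambda_j^2-J)/(\lambda_j(\lambda_j+J))$ and
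\[
\overline X=1-\sum_ja_jb_j\gamma_j,\qquad
\overline Y=1+\sum_jb_j\big\{\lambda_j-2(1+\lambda_j)a_j\gamma_j+a_j(1+\lambda_ja_j)\gamma_j^2\big\}.
\]
SCRGMVP uses a two-parameter family of weights $\gamma_j$. We allow all real weights.

\begin{theorem}\label{th:4}
In this setting define $R_{\rm out}$ by
\begin{equation}\label{eq:Rout}
\frac{\sigma^2}{R_{\rm out}}=\sum_{j=0}^r\frac{b_j}{1+\lambda_j}-\min_{c\in\mathbb R}\int_0^\pi\Psi(c,\vt)\,d\vt .
\end{equation}
Then $\min_\gamma\sigma^2\overline Y/\overline X^2=R_{\rm out}\ge\oR$, and $R_{\rm out}=\oR$ only if $\one$ is an eigenvector of $\Sigma$.
\end{theorem}

The gain over the best reweighting of outliers is thus exactly the gain from moving the minimum in \eqref{eq:Rout} inside the integral.

\section{Numerical Comparison}\label{sec:4}

Take $\sigma=1$ and one spike $\lambda$ with overlap $b$. Put $\ell=1+\lambda$, $b_0=1-b$ and $A=b_0(\lambda^2+J)+Jb\ell$. The integrals are elementary:
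\[
\frac1{\oR}=b_0+\frac b\ell-\frac{2Jb_0b\lambda^2}{\ell\big(A+\sqrt{A^2-4Jb_0^2\lambda^2}\big)},\qquad
\frac1{R_{\rm out}}=b_0+\frac b\ell-\frac{Jb_0b\lambda^2}{\ell(b_0\lambda^2+Jb\ell)}.
\]
The table evaluates these limits at $b=1/2$; it is not a simulation.
\begin{center}
\begin{tabular}{rrcccc}
\toprule
$J$&$\lambda$&known $\Sigma$&CRGMVP, $\oR$&best outlier weights, $R_{\rm out}$&sample GMVP\\
\midrule
0.8&$-0.90$&0.182&0.391&0.538&0.909\\
0.5&$-0.75$&0.400&0.542&0.595&0.800\\
0.8&1&1.333&1.457&1.486&6.667\\
0.5&5&1.714&1.831&1.831&3.429\\
\bottomrule
\end{tabular}
\end{center}
In the first row, a negative spike near the transition, the limiting risk falls by $27\%$. For the strong spike in the last row, reweighting the outlier is already almost optimal.

\section{Conclusion}\label{sec:5}

In the Gaussian spiked model, \eqref{eq:Rbar} is the minimax risk of an investor who knows the spikes and their overlaps. Not knowing them costs a relative regret $r\,n^{-1+o(1)}$, which an average of complex ridge portfolios attains. We have not treated $J$ close to one or non-Gaussian returns. The logarithmic factors are not optimized, and the constants that define $\Gamma$ were chosen for the proof and not for moderate $n$. The proof of Theorem \ref{th:3} uses large, widely separated spikes, so the regret for many bounded spikes may be smaller.

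\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section*{Appendix A. Proof of Theorems \ref{th:1} and \ref{th:2}}

The rule is scale invariant, so let $\sigma=1$. We write $a\lesssim b$ for $|a|\le Cb$, and $\|u\|_\Sigma^2=u^*\Sigma u$. An event holds with overwhelming probability (w.o.p.) if it has probability at least $1-N^{-k}$ for every $k$ and $N\ge N_0(\delta,k)$. Put
\[
\eps=L\sqrt{r/N},\qquad\text{so that}\qquad \kappa_0^3=\eps^2L^2,\qquad \eps L^2\le L^{-1/2}.
\]
Besides standard facts on Gaussian matrices, we use three known results.
\begin{itemize}
\item[(T1)] \emph{Rigidity} \cite[Theorem 2.10]{BEKYY}. Let $X$ be $N\times p$ standard Gaussian, $k=\min(N,p)$, and let Assumption \ref{as:1} hold. For each fixed $a>0$, w.o.p., the $i$-th largest eigenvalue of $XX^T/N$ is within $N^{a-2/3}\min(i,k+1-i)^{-1/3}$ of the point $\gamma$ of the bulk with $\varrho([\gamma,\infty))=i/N$, for all $i\le k$.
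\item[(T2)] \emph{Hanson--Wright inequality} \cite{RV}. For a standard Gaussian vector $x$, we have $|x^THx-\tr H|\le C(\sqrt v\|H\|_F+v\|H\|)$ with probability at least $1-2\exp(-v)$.
\item[(T3)] \emph{Two-constants theorem with Beurling's projection estimate} \cite{GM}. Let $F$ be holomorphic on a closed disc of radius $a$, with $|F|\le M_1$ on the disc and $|F|\le M_0\le M_1$ on a curve joining the centre to the boundary. Then $|F|\le M_0(M_1/M_0)^{C\sqrt v}$ within distance $va$ of the centre.
\end{itemize}

\subsection*{A.1. Regression form}

Use an orthonormal basis whose first vector is $e$. Then $NS=(Y,Z)^T(Y,Z)$, where $Y\in\mathbb R^N$, $Z\in\mathbb R^{N\times p}$, and the rows of $(Y,Z)$ are independent $N(0,\Sigma)$ and independent of $\bar y$. Let $\Sigma_z$ be the covariance of a row of $Z$. By \eqref{eq:model},
\[
Y=Z\beta+\tau W,\qquad \Sigma_z=I+U(D-I)U^T,\qquad \beta=U\alpha .
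\]
Here $W$ is standard Gaussian and independent of $Z$, the $p\times r$ matrix $U$ has orthonormal columns, and $D=\diag(\ell_1,\dots,\ell_r)$ with $\ell_j\ge\delta$. For $u=(c,-\beta')$,
\begin{equation}\label{eq:norm}
\|u\|_\Sigma^2=|c|^2\tau^2+|D^{1/2}(c\alpha-U^T\beta')|^2+|\beta'|^2-|U^T\beta'|^2 .
\end{equation}
In particular $|e^Tu|\le\|u\|_\Sigma/\tau$. Taking $u=(1,-\beta)$ gives $\delta|\alpha|^2\le\tau^2$. Define
\begin{gather*}
S_z=Z^TZ/N,\quad A=ZZ^T/N,\quad G=(S_z-t)^{-1},\quad \cG=(A-t)^{-1},\quad P=U^TGU,\\
g(t)=Y^T\cG Y/N,\qquad \hat\beta_t=GZ^TY/N,\qquad u_t=(1,-\hat\beta_t).
\end{gather*}
Schur's complement formula gives $u(t)=u_{\hat\sigma^2t}$ and $\hat s(t)=g(\hat\sigma^2t)$. We write the singular value decomposition as $Z=\sum_i\sqrt{Ns_i}\,\xi_iq_i^T$ with $s_i>0$, and put $o_i=U^Tq_i$. For $J<1$, least squares theory gives
\begin{equation}\label{eq:ols}
\Sigma_z^{1/2}(\hat\beta_0-\beta)\overset d=\tau\,\frac{N(0,I_p)}{\chi_{N-p+1}},\qquad \frac N{e^TS^{-1}e}\overset d=\tau^2\chi^2_{N-p},
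\end{equation}
with independent numerator and denominator in the first formula.

From now on, $\nu=\tau^2\delta_0+\sum_j\ell_j\alpha_j^2\delta_{\ell_j}$ and $K=K_\nu$. The denominator in \eqref{eq:K} equals $(\ell-\omega(\zeta))(\ell-\omega(-\zeta))$, and $t=\omega(\zeta)\omega(-\zeta)$. For a point $x=t(\vt)$ of the bulk, this gives
\begin{equation}\label{eq:Kreal}
K(x)=\frac{x\im s_\nu(\omega(\vt))}{\im\omega(\vt)}=\tau^2+x\,\alpha^Th(x)\alpha,\qquad h(x)=\diag\Big(\frac{\ell_j}{|\ell_j-\omega(\vt)|^2}\Big).
\end{equation}
Note that $h(x)^{-1}=D-(1-J)I-xB$, where $B=I-D^{-1}$ has bounded norm.

Let $\mathcal D$ be the set of $t=t(\vt-iv)$ with $\kappa_0/2\le\vt\le\pi-\kappa_0/2$ and $\theta\kappa/2\le v\le2\theta\kappa$, where $\kappa=\sin\vt$. To such a point we attach
\[
\eta=\im t,\quad x=t(\vt),\quad h=h(x),\quad \Delta=\eps\kappa^{-1/2},\quad \Pi=\diag\Big(\frac{\omega}{t(\ell_j-\omega)}\Big).
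\]
In estimates, $K$ stands for $K(x)$. The set $\mathcal D$ contains the disc of radius $c\eta$ about each point of $\Gamma$. Directly from the definitions,
\begin{gather*}
|t|\asymp|\omega|\asymp1,\quad \im\omega\asymp\im m\asymp\kappa,\quad |t-x|\asymp\eta\asymp\theta\kappa^2,\quad \frac r{N\eta}\asymp\frac{\Delta^2}\kappa,\quad\frac\Delta\kappa\lesssim\frac1L,\\
(1+\ell)\kappa\lesssim|\ell-\omega|\asymp|\ell-\omega(\vt)|\quad(\ell\ge0),\qquad |dt|\asymp\kappa\,d\vt\ \text{ on }\Gamma .
\end{gather*}
It follows that
\begin{equation}\label{eq:h}
\|h\|+\|Dh\|\lesssim\kappa^{-2},\quad |\Pi_{jj}|^2\asymp h_{jj}/\ell_j,\quad \|h\Pi^{-1}\|\lesssim\kappa^{-1},\quad \tau^2\le K\lesssim\tau^2\kappa^{-2}.
\end{equation}
The integrand of $K_\nu$ has logarithmic derivative $O(\kappa^{-2})$ near $x$, uniformly in $\ell$. So for every nonzero measure $\nu'$,
\begin{equation}\label{eq:slow}
K_{\nu'}(t')=K_{\nu'}(x)\{1+O(|t'-x|/\kappa^2)\}\qquad\text{when }|t'-x|\lesssim\eta .
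\end{equation}
If $|\omega'-\omega|\le\frac12\im\omega$, then $|\ell-\omega'|/|\ell-\omega|\in[\frac12,\frac32]$, and hence
\begin{equation}\label{eq:harn}
|s_{\nu'}(\omega')-s_{\nu'}(\omega)|\le\im s_{\nu'}(\omega)\asymp\im s_{\nu'}(\omega').
\end{equation}

\begin{lemma}\label{l:1}
$1/\oR=(1-J)_+/\tau^2+\int_{x>0}K(x)^{-1}d\varrho(x)$, and $\oR\asymp\tau^2$.
\end{lemma}
\begin{proof}
Let $\omega=\omega(\vt)$, so that $x=|\omega|^2$. Put $F=e^T(\Sigma-\omega)^{-1}e$ and $T_k=\sum_{j\ge0}b_j(1+\lambda_j)^k|1+\lambda_j-\omega|^{-2}$. Schur's formula gives $s_\nu(\omega)=-1-1/(\omega F)$. Also $\im(\omega F)=T_1\im\omega$ and $F=T_1-\bar\omega T_0$. Therefore
\[
\frac1{K(x)}=\frac{|F|^2}{T_1}=T_1-2T_0\re\omega+\frac{xT_0^2}{T_1},\qquad \frac1{\tau^2}=T_1-2T_0\re\omega+xT_{-1}.
\]
So $\tau^{-2}-K^{-1}=x\min_c(T_{-1}-2cT_0+c^2T_1)$. Integrating against $d\varrho=2J\sin^2\vt\,d\vt/(\pi x)$ gives the formula. The second claim follows from \eqref{eq:h}.
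\end{proof}

\subsection*{A.2. Resolvent estimates}

The resolvent estimates in this subsection also hold if $(Y,Z)$ has $N+1$ rows, the normalization by $N$ being kept. Put $Z_1=ZUD^{-1/2}$, $X=(Z_1,W)$ and $A_0=Z(I-UU^T)Z^T/N$. Then $X$ is standard Gaussian and independent of $A_0$. By (T1), interlacing and $r\ge N^\delta$, w.o.p.
\begin{equation}\label{eq:count}
\sup_{x}\big|\#\{\text{eigenvalues}>x\}-N\varrho((x,\infty))\big|\lesssim r
\end{equation}
for each of $A_0$, $A$ and $A+YY^T/N$. The last matrix has the same positive eigenvalues as $S$, so $\hat\sigma^2=1+O(r/N)$ w.o.p.

Exceptional events are negligible in all expectations below, uniformly in the size of the spikes, for the following reason. The norms of $G$, $\cG$, $\cG Z$ and $Z^T\cG Z$ are bounded by polynomials in $N$, $|t|$ and $1/\im t$. Since $|\beta|\lesssim\tau$, the quantities $|g|/\tau^2$, $|\cG Y|/\tau$ and $|\hat\beta_t|/\tau$ are bounded by polynomials in these and $|W|$. The identity
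\[
Z_1D^{1/2}(\alpha-U^T\hat\beta_t)=-t\cG Y-\tau W+Z(I-UU^T)\hat\beta_t
\]
and \eqref{eq:norm} bound $\|u_t\|_\Sigma/\tau$ in the same way, with the further variables $\|A_0\|$ and $\|(Z_1^TZ_1)^{-1}\|$. By interlacing, $\hat\sigma^2$ lies between constant multiples of the extreme positive eigenvalues of $A_0$. Finally, the safeguard gives $\|\hat u\|_\Sigma\le N\sup_t\|u(t)\|_\Sigma$, where $t$ ranges over $\Gamma$, together with $0$ if $J<1$. Thus all these quantities, including $\|\hat u\|_\Sigma/\tau$, have moments of each fixed order bounded by powers of $N$.

\begin{lemma}\label{l:2}
W.o.p., simultaneously for $t\in\mathcal D$:
\begin{itemize}
\item[(a)] $N^{-1}\tr\cG-m\lesssim\Delta^2/\kappa$;
\item[(b)] $\|h^{-1/2}(P-\Pi)h^{-1/2}\|+|h^{-1/2}U^TGZ^TW/N|\lesssim\Delta$;
\item[(c)] $g(t)-s_\nu(\omega)\lesssim\Delta K$ and $\im g(t)\asymp\im s_\nu(\omega)\asymp\kappa K$;
\item[(d)] summing over $i$ with $|s_i-t|\lesssim\eta$, we have $\sum o_io_i^T\preceq C\eta\kappa h$ and $\sum(\xi_i^TW)^2\lesssim N\eta\kappa$;
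\item[(e)] $|D^{1/2}(\alpha-U^T\hat\beta_t+t\Pi\alpha)|\lesssim\sqrt K\Delta/\kappa$ and $\|u_t\|_\Sigma^2\lesssim K/(\theta\kappa)$.
\end{itemize}
Moreover $\E g(t)-s_\nu(\omega)\lesssim K\Delta^2/\kappa$.
\end{lemma}
\begin{proof}
Integration by parts in \eqref{eq:count} gives (a), and the same bound for $\cG_0=(A_0-t)^{-1}$. Hence $\|\cG_0\|_F^2=\eta^{-1}\im\tr\cG_0\lesssim N\kappa/\eta$. Put $E=X^T\cG_0X/N-mI$. Apply (T2) with $v=Cr$ on a $1/4$-net of the unit sphere of $\mathbb R^{r+1}$ and on a polynomially fine grid of $t$. This gives, w.o.p. on $\mathcal D$,
\[
\|E\|\lesssim\sqrt{\frac{r\kappa}{N\eta}}+\frac r{N\eta}\lesssim\Delta .
\]
Let $\tilde D=\diag(D,0)$ and $Q=(I+m\tilde D)^{-1}$, so that $\|Q\tilde D\|\lesssim1/\kappa$. Since $A=A_0+X\tilde DX^T/N$, the resolvent identity gives
\begin{equation}\label{eq:master}
X^T\cG X/N=(m+E)\{I+\tilde D(m+E)\}^{-1}=mQ+QE'Q,
\end{equation}
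where $E'=E(I+Q\tilde DE)^{-1}=E+O(\Delta^2/\kappa)$.

We have $I+tP=D^{1/2}Z_1^T\cG Z_1D^{1/2}/N$ and $U^TGZ^T=D^{1/2}Z_1^T\cG$. Also $1+t\Pi_{jj}=m\ell_jQ_{jj}$ and $\ell_j|Q_{jj}|^2\asymp h_{jj}$. So \eqref{eq:master} gives (b).

Next, $Y=Xa$ with $a=(D^{1/2}\alpha,\tau)$, and $m\,a^TQa=s_\nu(\omega)$ and $|Qa|^2\asymp K$. Since $\im(mQ)=(\im m)|Q|^2$, we get (c). The bound on $\E g$ follows because $\E E=(\E\tr\cG_0/N-m)I=O(\Delta^2/\kappa)$.

For the same reason $\im(X^T\cG X)\preceq CN\kappa|Q|^2$. So the sum of $X^T\xi_i\xi_i^TX$ over the indices in (d) is at most $CN\eta\kappa|Q|^2$. As $Z_1^T\xi_i=\sqrt{Ns_i}\,D^{-1/2}o_i$, this is (d).

The first part of (e) follows from $\beta-\hat\beta_t=-tG\beta-\tau GZ^TW/N$, (b) and \eqref{eq:h}. For the second part use \eqref{eq:norm}, the bounds $|D^{1/2}\Pi\alpha|\lesssim\sqrt K$ and $|s_\nu(\omega)|\lesssim\tau^2/\kappa$, and $|\hat\beta_t|^2=\im(tg)/\eta\lesssim|g|+\kappa K/\eta$.
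\end{proof}

\subsection*{A.3. The posterior score}

Rotate $\Sigma$ by a Haar distributed $O$ fixing $e$. Then $U$ is a uniform orthonormal frame, while $D,\alpha,\tau$ and the law of $R(\hat w)$ are unchanged. Append to $(Y,Z)$ one more row $x_*^T$ with the same covariance, so that there are $n=N+1$ rows. In this subsection and the next, all matrices are built from these $n$ rows. Define
\[
\psi=W/\tau=(Y-Z\beta)/\tau^2,\qquad \bar\psi=\E[\psi\mid Y,Z],\qquad \cI=\E\bar\psi_n^2\le\tau^{-2}.
\]
Let $t_\pm$ be the endpoints of $\Gamma$, $x_\pm=\re t_\pm$ and $\cB=[x_-,x_+]$. Let $P_0$ be the projection on $\ker A$, and put
\[
\Phi=\frac{P_0}{\tau^2}+\sum_{s_i\in\cB}\frac{\xi_i\xi_i^T}{K(s_i)} .
\]

\begin{lemma}\label{l:3}
$\E|\bar\psi-\Phi Y|^2\lesssim N\eps^2L^2/\tau^2$.
\end{lemma}
\begin{proof}
On $\ker A$ the two vectors agree. By \eqref{eq:count}, w.o.p. only $O(r+N\kappa_0^3)=O(N\eps^2L^2)$ of the $s_i$ lie outside $\cB$. Each contributes $\E[(\xi_i^T\bar\psi)^2\mid Z]\le\tau^{-2}$. It remains to treat $s_i\in\cB$.

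Divide $\cB$ into $O(L/\theta)$ deterministic intervals, each containing $\re t$ for some $t\in\Gamma$ and having length comparable to $\eta=\im t$. Fix one interval with its $t$, and an eigenvalue $s=s_i$ in it. Write $q,\xi,o$ for $q_i,\xi_i,o_i$.

The posterior density of $U$ with respect to the uniform law is proportional to $\exp\mathcal L(U)$, where
\[
\mathcal L(U)=\frac N2\tr(BU^TS_zU)-\frac{|Y-ZU\alpha|^2}{2\tau^2}.
\]
Let $e_k$ be the coordinate vectors of $\mathbb R^p$, and let $\partial_k$ be the derivative at $v=0$ along the rotation $U\mapsto\exp\{v(qe_k^T-e_kq^T)\}U$, with the data held fixed. Invariance of the uniform law gives $\E[\partial_kF_k+F_k\,\partial_k\mathcal L\mid Y,Z]=0$ for $F_k=U^TGe_k$. We compute
\begin{align*}
\partial_k\mathcal L&=Ne_k^T(s-S_z)UBo+(\psi^TZq)\,e_k^TU\alpha-(\psi^TZe_k)\,\alpha^To,\\
\sum_k\partial_kF_k&=-Nf\,o,\qquad f=N^{-1}\{\tr G-(s-t)^{-1}\}.
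\end{align*}
Summing over $k$ and dividing by $N$ gives the exact identity
\begin{equation}\label{eq:SD}
\E\Big[-fo+\{(s-t)P-I\}Bo+\sqrt{\tfrac sN}(\xi^T\psi)P\alpha-(\alpha^To)\tfrac1NU^TGZ^T\psi\ \Big|\ Y,Z\Big]=0 .
\end{equation}
Put $f_0=\omega/t-1$. The relation $t/\omega+\omega-t=1-J$ implies
\[
f_0=m+(1-J)/t,\qquad -f_0I+\{(s-t)\Pi-I\}B=-\Pi\,h(s)^{-1}.
\]
Since $\tr G=\tr\cG+(n-p)/t$, Lemma \ref{l:2}(a) gives $f-f_0\lesssim\Delta$. Multiply \eqref{eq:SD} by $\sqrt{Ns}\,\alpha^Th(s)\Pi^{-1}$, and use $\sqrt{Ns}\,\alpha^To=\xi^TY-\tau^2\xi^T\psi$ and \eqref{eq:Kreal}. We obtain
\begin{equation}\label{eq:tap}
\xi_i^TY-K(s_i)\,\xi_i^T\bar\psi=\E[\mathcal E_i\mid Y,Z],
\end{equation}
where
\begin{multline*}
\mathcal E_i=\sqrt{Ns}\,\alpha^Th(s)\Pi^{-1}\Big\{(f_0-f)o+(s-t)(P-\Pi)Bo\\
+\sqrt{\tfrac sN}(\xi^T\psi)(P-\Pi)\alpha-(\alpha^To)\tfrac1NU^TGZ^T\psi\Big\}.
\end{multline*}

We sum the squares of the four terms over the interval, on the event of Lemma \ref{l:2}. There $h(s)=\sum_{k\ge0}(s-x)^k(Bh)^kh$ with $\|(s-x)Bh\|\lesssim\theta$. Minkowski's inequality in $k$ and Lemma \ref{l:2}(d) show that, for every matrix $H$ not depending on $i$,
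\begin{equation}\label{eq:block}
\sum_i|\alpha^Th(s_i)h^{-1/2}Hh^{-1/2}o_i|^2\lesssim\eta\kappa K\|H\|^2 .
\end{equation}
For the first term take $H=h\Pi^{-1}$, of norm $O(1/\kappa)$. For the second take $H=h\Pi^{-1}\cdot h^{-1/2}(P-\Pi)h^{-1/2}\cdot hB$, of norm $O(\Delta/\kappa^3)$, and use $|s-t|\lesssim\kappa^2$. Each of the two contributes $O(N\eta\kappa K\Delta^2/\kappa^2)$. By Lemma \ref{l:2}(b), the third and fourth terms are at most
\[
C|\xi_i^T\psi|\,K\Delta/\kappa\qquad\text{and}\qquad C\sqrt N|\alpha^To_i|\,\sqrt K\Delta/(\kappa\tau).
\]
By Lemma \ref{l:2}(d) and $K\ge\tau^2$, the total is
\[
\sum_i\frac{|\mathcal E_i|^2}{K(s_i)^2}\lesssim\frac{N\eta\kappa}{\tau^2}\,\frac{\Delta^2}{\kappa^2}\asymp\frac{N\theta\eps^2}{\tau^2}.
\]
Off the event, \eqref{eq:h} gives $|\mathcal E_i|\le N^C\tau(1+|W|)$. Apply Jensen's inequality to \eqref{eq:tap} and sum over the $O(L/\theta)$ intervals.
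\end{proof}

\subsection*{A.4. The lower bound in Theorem \ref{th:2}}

We need a contour formula for $F=K^{-1}$ and $F=K^{-2}$. By \eqref{eq:slow}, these functions are holomorphic between $\Gamma$ and its reflection $\bar\Gamma$. Extend $\Gamma$ by two vertical segments to a path $\Gamma^+$ from $x_-$ to $x_+$, and let $c_\pm$ be the integrals of $F$ over the segments. For real $x\ne x_\pm$, Cauchy's formula gives $F(x)1_{\cB}(x)=\pi^{-1}\im\int_{\Gamma^+}F(t)(x-t)^{-1}dt$.

On a segment, $F(t)=F(x_\pm)\{1+O(\im t/\eta)\}$, where $\eta=\im t_\pm$. Also $\re\int_0^\eta(b-iv)^{-1}dv$ is bounded for real $b\neq0$. So the segment contributes $O(|F(t_\pm)|)$. When $|x-t_\pm|>2\eta$, we replace $(x-t)^{-1}$ on it by $(x-t_\pm)^{-1}$. In both cases we find
\begin{equation}\label{eq:cauchy}
F(x)1_\cB(x)=\frac1\pi\im\Big\{\int_\Gamma\frac{F(t)\,dt}{x-t}+\sum_\pm\frac{c_\pm}{x-t_\pm}\Big\}+O\Big(\sum_\pm\frac{\eta^2|F(t_\pm)|}{|x-t_\pm|^2}\Big),
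\end{equation}
with $c_\pm\lesssim\eta|F(t_\pm)|$.

\begin{lemma}\label{l:4}
$\cI=1/\oR+O(\eps^2L^2/\tau^2)$.
\end{lemma}
\begin{proof}
We have $\E\bar\psi^T\Phi Y=\E\psi^T\Phi Y=\E\tr\Phi$. By exchangeability of the rows,
\[
n\cI=\E|\bar\psi|^2=2\E\tr\Phi-\E|\Phi Y|^2+\E|\bar\psi-\Phi Y|^2 .
\]
By Lemma \ref{l:3}, it suffices to show that $\E\tr\Phi/N$ and $\E|\Phi Y|^2/N$ both equal $1/\oR$ within the stated error. The kernel contributes $(n-p)_+/(N\tau^2)$ to each. The part of the bulk outside $\cB$ has mass $O(\kappa_0^3)$. In view of Lemma \ref{l:1}, we must therefore compare the remaining parts with $\int_\cB K^{-1}d\varrho$.

For the trace, use \eqref{eq:count}; by \eqref{eq:slow}, the function $1_\cB/K$ has total variation $O(L/\tau^2)$.

For $|\Phi Y|^2$, formula \eqref{eq:cauchy} with $F=K^{-2}$ and Lemma \ref{l:2}(c) give, w.o.p.,
\[
\frac1N\sum_{s_i\in\cB}\frac{(\xi_i^TY)^2}{K(s_i)^2}=\frac1\pi\im\Big\{\int_\Gamma Fg\,dt+\sum_\pm c_\pm g(t_\pm)\Big\}+O(\kappa_0^3/\tau^2).
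\]
Take expectations and replace $\E g$ by $s_\nu(\omega)$. By Lemma \ref{l:2}, this costs at most $C\eps^2\tau^{-2}(1+\int d\vt/\kappa)\lesssim\eps^2L/\tau^2$. By \eqref{eq:harn}, the terms with $c_\pm$ can then be replaced by the integrals of $Fs_\nu(\omega)$ over the segments, at cost $O(\kappa_0^3/\tau^2)$. Finally deform $\Gamma^+$ to $\cB$. There $\pi^{-1}\im s_\nu(\omega)\,dx=K\,d\varrho$ by \eqref{eq:Kreal}, so the result is $\int_\cB K^{-1}d\varrho$.
\end{proof}

Let $u=\sqrt Mw=(1,-\beta')$ be any rule of finite average risk that depends on the first $N$ rows, and possibly on an independent randomization. Then $\E R(w)=\E(x_*^Tu)^2$. Moreover $x_*^Tu$ is $\tau W_n$ plus a variable independent of $W_n$, so
\begin{equation}\label{eq:CR}
\E[(x_*^Tu)\bar\psi_n]=\E[(x_*^Tu)\psi_n]=1 .
\end{equation}
Projecting $x_*^Tu$ on $\bar\psi_n$, as in the Cram\'er--Rao inequality, gives
\begin{equation}\label{eq:pyth}
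\E R(w)=\frac1\cI+\min_{c\in\mathbb R}\E(x_*^Tu-c\bar\psi_n)^2 .
\end{equation}
To cover rules that use $\bar y$, give $\mu$ the conditional prior $N(0,TI-O\Sigma O^T/n)$ with $T>\|\Sigma\|$. Then $\bar y\sim N(0,TI)$ is independent of $(O,Y,Z)$ and is only a randomization. A worst-case risk is at least an average risk, so $V(\Sigma)\ge1/\cI$. Lemmas \ref{l:1} and \ref{l:4} now give $V(\Sigma)\ge(1-C\eps^2L^2)\oR$, the first claim of Theorem \ref{th:2}.

\subsection*{A.5. The expected risk of CRGMVP}

Here $u_t$ and $g$ are built from the first $N$ rows. Consider the idealized vector
\[
u^\circ=\frac{(1-J)_+}{\tau^2}u_0+\frac1\pi\im\int_\Gamma\frac{m}{K}\,u_t\,dt .
\]
Its first coordinate $c_0=e^Tu^\circ$ is deterministic.

\emph{Step 1: $x_*^Tu^\circ$ is close to the score.} With $\cG$, $P_0$ and $Y$ built from $n$ rows, put $\phi=P_0Y/\tau^2+\pi^{-1}\im\int_\Gamma K^{-1}\cG Y\,dt$. By \eqref{eq:cauchy} with $F=K^{-1}$ and Lemma \ref{l:2}(c), w.o.p.
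\[
|\phi-\Phi Y|^2\lesssim\sum_\pm\eta^2K^{-2}|\cG(t_\pm)Y|^2\lesssim N\kappa_0^3/\tau^2 .
\]
Lemma \ref{l:3} and exchangeability then give $\|\phi_n-\bar\psi_n\|_{L^2}\lesssim\eps L/\tau$.

Block inversion gives the leave-one-out identities $(\cG Y)_n=\cG_{nn}\,x_*^Tu_t$ and, for $J<1$, $(P_0Y)_n=(P_0)_{nn}\,x_*^Tu_0$. The law of $A$ is orthogonally invariant, so $\cG_{nn}$ is distributed as the quadratic form of $\cG$ at an independent uniform unit vector. Given the spectrum, its $L^4$ distance from $\tr\cG/n$ is $O(\|\cG\|_F/N)$. By Lemma \ref{l:2}(a), $\|\cG_{nn}-m\|_{L^4}\lesssim\Delta$. Likewise $\|(P_0)_{nn}-(1-J)_+\|_{L^4}\lesssim N^{-1/2}$. H\"older's inequality, Lemma \ref{l:2}(e) and \eqref{eq:ols} give
\[
\|\phi_n-x_*^Tu^\circ\|_{L^2}\lesssim\frac1{\tau\sqrt N}+\int\frac\Delta K\sqrt{\frac K{\theta\kappa}}\,\kappa\,d\vt\lesssim\frac{\eps L}\tau .
\]
Therefore
\begin{equation}\label{eq:ideal}
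\|x_*^Tu^\circ-\bar\psi_n\|_{L^2}\lesssim\eps L/\tau,\qquad \E\|u^\circ\|_\Sigma^2\lesssim\tau^{-2}.
\end{equation}
As in \eqref{eq:CR}, $c_0=\E[(x_*^Tu^\circ)\bar\psi_n]=\cI+O(\eps L/\tau^2)\asymp\tau^{-2}$.

\emph{Step 2: $K_{\hat\nu}$ is close to $K$.} The statements in this step hold w.o.p. Since $|g'|\le\im g/\eta$ and $\hat\sigma^2=1+O(r/N)$, Lemma \ref{l:2}(c) holds on $\Gamma$ with $\hat s$ in place of $g$. So the criterion \eqref{eq:crit} is $O(\eps)$ at $\nu$, and hence also at $\hat\nu$. Thus $F=s_{\hat\nu}-s_\nu$ satisfies $F\lesssim\Delta K$ on the curve $\omega(\Gamma)$, and $\im s_{\hat\nu}\lesssim\kappa K$ there.

Fix $t(\zeta)\in\Gamma$ and consider the disc of radius $\frac12\im\omega$ about $\omega=\omega(\zeta)$. By \eqref{eq:harn}, $F\lesssim\kappa K$ on this disc, and $\kappa$ and $K$ change only by bounded factors along the part of the curve inside it. The curve joins the centre to the boundary. The point $\omega^*=\omega(\bar\zeta)$ is at distance $O(\theta\kappa)$ from the centre. Since $\kappa/\Delta\le N$ and $\sqrt\theta=1/L$, (T3) gives
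\[
F(\omega^*)\lesssim\Delta K\,N^{C/L}\lesssim\Delta K .
\]
Now $\omega(-\zeta)=\overline{\omega^*}$, so partial fractions in \eqref{eq:K} give
\begin{equation}\label{eq:Khat}
K_{\hat\nu}(t)-K(t)=t\,\frac{F(\omega)-\overline{F(\omega^*)}}{2i\sqrt J\sin\zeta}\lesssim\frac\Delta\kappa K .
\end{equation}

\emph{Step 3: conclusion.} By Lemma \ref{l:2}(e) and Cauchy's estimate on discs of radius $c\eta$, we have $\|u(t)-u_t\|_\Sigma\lesssim(\Delta^2/\kappa)\sqrt{K/(\theta\kappa)}$ on $\Gamma$. For $J<1$, \eqref{eq:ols} gives $(1-J)^2\tilde S^{-1}e=\{1+O(\eps)\}(1-J)u_0/\tau^2$ and $\|u_0\|_\Sigma\lesssim\tau$. Together with \eqref{eq:Khat}, w.o.p.
\[
\|\tilde u-u^\circ\|_\Sigma\lesssim\frac\eps\tau+\int\frac\Delta{\kappa K}\sqrt{\frac K{\theta\kappa}}\,\kappa\,d\vt\lesssim\frac{\eps L^2}\tau .
\]
Hence $e^T\tilde u=c_0+O(\eps L^2/\tau^2)\asymp\tau^{-2}$. The right side of the safeguard condition is $O(\tau^{-2})$, so the safeguard is inactive, and w.o.p.
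\begin{equation}\label{eq:close}
\|\hat u-u^\circ/c_0\|_\Sigma\lesssim\eps L^2\tau\,(1+\tau\|u^\circ\|_\Sigma).
\end{equation}
With \eqref{eq:ideal}, this gives $\E(x_*^T\hat u-\bar\psi_n/c_0)^2\lesssim\eps^2L^4\tau^2$. By \eqref{eq:pyth},
\[
0\le\E R(\hat w)-1/\cI\lesssim\tau^2\,rL^6/N .
\]
Lemmas \ref{l:1} and \ref{l:4} give the first claim of Theorem \ref{th:1} and complete the proof of Theorem \ref{th:2}.

\subsection*{A.6. The realized risk}

Write $u^\circ=(c_0,-\beta^\circ)=\int u_t\,d\Lambda(t)$. Here $\Lambda$ is a deterministic complex measure on $\Gamma\cup\bar\Gamma\cup\{0\}$, with $|d\Lambda|\lesssim|dt|/K$ on the arcs and mass $(1-J)_+/\tau^2$ at zero. We show that the terms of \eqref{eq:norm} for $u^\circ$ concentrate w.o.p.

By Lemma \ref{l:2}(e) and \eqref{eq:ols}, $D^{1/2}(c_0\alpha-U^T\beta^\circ)$ is within $O(\eps/\tau)$ of a deterministic vector of length $O(1/\tau)$. Since $D\succeq\delta I$, the same holds for $U^T\beta^\circ$. The remaining term is
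\[
|\beta^\circ|^2=\iint\hat\beta_t^T\hat\beta_{t'}\,d\Lambda(t)\,d\Lambda(t'),\qquad \hat\beta_t^T\hat\beta_{t'}=\frac{tg(t)-t'g(t')}{t-t'} .
\]
On the arcs, replace $g$ by $s_\nu(\omega)$, extended to $\bar\Gamma$ by conjugation. By Lemma \ref{l:2}(c), and Cauchy's estimate when $|t-t'|\le c\eta$, the quotient changes by at most
\[
C\,\frac{\Delta K+\Delta'K'}{|t-t'|+\eta+\eta'},
\]
where primes refer to $t'$. We have $\int\Delta K\,|d\Lambda|\lesssim\eps$ and $\int(|t-t'|+\eta)^{-1}|d\Lambda(t')|\lesssim L/\tau^2$, so the total change is $O(\eps L/\tau^2)$.

For $J<1$ there are also terms with $t'=0$. The value of $t'g(t')$ there is $-1/(e^TS^{-1}e)$. By \eqref{eq:ols} and (T2), this value and $|\hat\beta_0|^2$ are within $O(\eps\tau^2)$ of constants. These terms add $O(\eps/\tau^2)$.

Thus $\|u^\circ\|_\Sigma^2$ is w.o.p. within $O(\eps L/\tau^2)$ of a deterministic number, which is $O(\tau^{-2})$ by \eqref{eq:ideal}. By \eqref{eq:close}, $R(\hat w)=\|\hat u\|_\Sigma^2$ is w.o.p. within $O(\eps L^2\tau^2)$ of a deterministic number, and therefore of its own expectation. This proves the second claim of Theorem \ref{th:1}. Almost sure convergence follows from the Borel--Cantelli lemma.\qed

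\section*{Appendix B. Proof of Theorem \ref{th:3}}

We may assume $r\le c_1N$ for a small constant $c_1$, since otherwise we can use only $\lfloor c_1N\rfloor$ spikes. Let $\Theta=\diag(T^r,\dots,T^2,T)$ with $T>1$, and fix a $p\times r$ orthonormal frame $U$. In the basis of Appendix A, let a return be
\[
(a^Tf,\ U\Theta^{1/2}f)+\text{noise},
\]
where $f\sim N(0,I_r)$ and the noise is an independent $N(0,I_M)$ vector. This is a model \eqref{eq:model} with $r$ positive spikes. The risk of $\sqrt Mw=(1,-\beta')$ is
\[
1+|\beta'|^2+|a-\Theta^{1/2}U^T\beta'|^2 .
\]
Fix $b\ge2\pi$. Give the $a_j$ independent priors with the squared-cosine density on $[b/\sqrt N,2b/\sqrt N]$, whose Fisher information is $4\pi^2N/b^2\le N$.

\emph{Arbitrary rules.} The van Trees inequality \cite{GL} bounds the Bayes mean squared error of a scalar parameter from below by the reciprocal of the sum of the Fisher informations of the data and of the prior. If the factors and the other coordinates of $a$ are revealed, the data have information $n$ about $a_j$. So for every $T$, every rule has prior-averaged risk at least $1+r/(3N)$.

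\emph{A rule that knows $a$.} Let $s_j,q_j,\xi_j$, $j\le r$, be the leading terms of the singular value decomposition in A.1, and take
\[
\beta'=\sum_{j\le r}a_j\sign(\xi_j^TY)\,q_j/\sqrt{s_j}.
\]
The expected risk of this rule does not depend on $(\mu,O)$, so it bounds $V(\Sigma)$ from above. We let $T\to\infty$ with $N$ fixed.

Write $Z=F\Theta^{1/2}U^T+Z_0$ and $Y=Fa+Y_0$, with independent standard Gaussian $F,Z_0,Y_0$. Let $Q$ have columns $q_j/\sqrt{s_j}$ and put $H=\Theta^{1/2}U^TQ$, choosing the signs of the $q_j$ so that $H_{jj}\ge0$. The matrix $Z_1=ZU(I+\Theta)^{-1/2}$ is standard Gaussian and tends to $F$. The min-max principle gives $s_j\ge(1+\Theta_{jj})\lambda_{\min}(Z_1^TZ_1/N)$. Hence $Q\to0$, and $H_{kj}\to0$ for $k>j$, almost surely.

Also $FH=ZQ-Z_0Q$ and $(ZQ)^TZQ=NI$. It follows that $H\to\mathsf C^{-1}$, where $F^TF/N=\mathsf C^T\mathsf C$ is the Cholesky factorization with $\mathsf C$ upper triangular. The same relations bound the fourth moments of $\|Q\|$ and $\|H\|$ uniformly in $T$. So the expected risk is bounded uniformly in $T$ and $a$, and it converges to
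\[
1+\E|a-\mathsf C^{-1}\hat a|^2,\qquad \hat a_j=a_j\sign\big((\mathsf Ca)_j+z_j/\sqrt N\big),
\]
where $z=\mathsf C^{-T}F^TY_0/\sqrt N$ is standard Gaussian and independent of $F$.

A wrong sign requires $|(\mathsf Ca-a)_j|\ge a_j/2$ or $|z_j|\ge b/2$. Hence
\[
|a_j-\hat a_j|\le4|(\mathsf Ca-a)_j|+4bN^{-1/2}1\{|z_j|\ge b/2\}.
\]
By Bartlett's decomposition, $\|(\mathsf Ca-a)_j\|_{L^4}\lesssim b\sqrt r/N$. Also $\E\|\mathsf C^{-1}\|^4\lesssim1$ for $r\le N/2$. Since $|a-\mathsf C^{-1}\hat a|\le\|\mathsf C^{-1}\|(|\mathsf Ca-a|+|a-\hat a|)$, we get
\[
\E|a-\mathsf C^{-1}\hat a|^2\le C\,\frac rN\,b^2\big\{c_1+\exp(-b^2/8)\big\}.
\]
Choose $b$ large and then $c_1$ small, so that this is at most $r/(20N)$. By dominated convergence, the prior average of $V(\Sigma)$ is at most $1+r/(10N)$ for large $T$. Comparing the two averages, some $a$ satisfies
\[
\frac{\E R(w)}{V(\Sigma)}\ge\frac{1+r/(3N)}{1+r/(10N)}\ge1+\frac r{5N}.
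\]
This proves the theorem.\qed

\section*{Appendix C. Proof of Theorem \ref{th:4}}

Absorb the zero spikes into $b_0$. In this appendix, for $j\ge1$, put $\ell_j=1+\lambda_j$ and $k_j=1/a_j-1=J\ell_j/(\lambda_j^2-J)$. We have $\overline X^2/\overline Y=\max_c(2c\overline X-c^2\overline Y)$. With $z_j=c(1-a_j\gamma_j)$,
\[
c\overline X=b_0c+\sum_jb_jz_j,\qquad c^2\overline Y=b_0c^2+\sum_jb_j\{\ell_jz_j^2+k_j(c-z_j)^2\}.
\]
Maximizing over the $z_j$ and using $\ell_jk_j/(\ell_j+k_j)=J\ell_j/\lambda_j^2$ gives
\[
\max_z\,(2c\overline X-c^2\overline Y)=b_0+\sum_j\frac{b_j}{\ell_j}-b_0(1-c)^2-\sum_j\frac{Jb_j(1-c\ell_j)^2}{\ell_j\lambda_j^2}.
\]
The subtracted terms add up to $\int_0^\pi\Psi(c,\vt)\,d\vt$, because
\[
\frac2\pi\int_0^\pi\frac{\sin^2\vt\,d\vt}{\lambda^2+J-2\lambda\sqrt J\cos\vt}=\frac1{\max(\lambda^2,J)} .
\]
The optimal $c$ is positive, so the optimal $z_j$ correspond to finite $\gamma_j$. This proves $\min_\gamma\sigma^2\overline Y/\overline X^2=R_{\rm out}$. Comparing \eqref{eq:Rout} with \eqref{eq:Rbar} gives $R_{\rm out}\ge\oR$.

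If equality holds, a single $c$ minimizes $\Psi(\cdot,\vt)$ for all $\vt\in(0,\pi)$, so that
\[
\sum_{j\ge0}\frac{b_j\{1-c(1+\lambda_j)\}}{\lambda_j^2+J-2\lambda_j\sqrt J\cos\vt}\equiv0 .
\]
As functions of $\cos\vt$, the term $j=0$ is constant and the other terms have distinct poles, since $\lambda\mapsto\lambda+J/\lambda$ is injective on $|\lambda|>\sqrt J$. Hence every numerator vanishes. Only one $b_j$ can then be nonzero, which means that $\one$ is an eigenvector of $\Sigma$.\qed

\end{document}
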